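# All or Nothing: A Convexity Dichotomy for Continuous Neural Actors in Control-Affine Robot Safety Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial reinforcement learning (RL) replaces the Isaacs equation of robot safety with a Stackelberg game between neural networks, in which training is known to converge locally. We ask whether this game has the right value, granting unlimited network size and global optimization. We answer the question for control-affine robots with compact convex input sets and a small time step $h$, assuming that the control has a wider range than the disturbance in at least one direction. If the Hamiltonian is convex in the costate at every state, time-dependent networks attain every finite-horizon Isaacs value up to $O(\sqrt h)$. Wherever it is not convex, one can place an arbitrarily thin obstacle in state space that a switching policy passes safely and that every deterministic continuous policy, with or without memory, can be forced to hit. The obstacle is static if the robot has a forward coordinate on which the inputs do not act directly, and time-dependent otherwise. It also defeats all smooth barrier functions and, as $h\to0$, stochastic actors of bounded gain. Finally, deciding whether a safe network exists is undecidable for one fixed six-dimensional linear robot, even with a finite horizon and a constant safety margin.

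## 1 Introduction

The Isaacs equation determines the states from which a robot can reach a target safely under every disturbance. It cannot be solved on a grid in high dimensions, so current methods train a controller network against a disturbance network [2,3]. Wang, Hu, Nguyen, and Fisac [1] cast this training as a Stackelberg game and proved local convergence of their algorithm, MAGICS. They make the controller lead the disturbance in order to reproduce the information pattern of the Isaacs equation.

Convergence is useful to the extent that the game between networks approximates the safety game. Universal approximation does not guarantee this. Optimal policies are usually discontinuous, so a network must depart from them on some small set, and the disturbance can try to steer the robot into that set. Whether it succeeds depends on the dynamics.

**Statement of Contributions.** We study control-affine robots with compact convex input sets and a small time step. Our standing hypothesis for the negative results on obstacles is that the control has a wider range than the disturbance in some direction.

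1. *A dichotomy* (Theorems 1 and 2, Corollary 1). With time included in the state, deterministic neural actors approach the Isaacs value of every finite-horizon task if and only if the Hamiltonian is everywhere convex in the costate. In that case it suffices to track a single planned trajectory.
2. *Total failure in the nonconvex case* (Theorem 3). An arbitrarily thin *curtain* across the robot's path changes finite-horizon Isaacs values arbitrarily little, yet no continuous policy can cross it safely. The curtain also rules out smooth barrier certificates and, as $h\to0$, stochastic actors of bounded gain (Corollaries 2 and 3).
3. *No globally optimal synthesis algorithm* (Theorem 4, Corollary 4). Under a rank condition, the existence of a safe network encodes the word problem of any finitely presented group.

The nonconvex case is common. It includes every robot with an unmatched disturbance. It also includes box input limits opposed by a ball-bounded force of rank at least two, however weak that force is.

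## 2 Related Work

**Adversarial RL for Robot Safety.** ISAACS [2] and gameplay filters [3] learn fallback policies by self-play. MAGICS [1] adds a local convergence theory based on timescale separation [4]. Li et al. [5] certify learned reach–avoid sets after training, and Oh et al. [6] treat reach–avoid–stay specifications.

Our results concern the best policy available to a neural actor, so they do not depend on the training rule.

**Continuous Strategies in Differential Games.** The closest earlier work is by Barabanova and Subbotin [7], who showed that continuous strategies can be strictly worse than discontinuous ones in evasion games. Brykalov [9] gave further examples. The underlying connectedness argument is also Lamport's "Buridan's principle" [10], and we use it too. Our positive result combines two classical tools, Pontryagin's geometric difference [11] and Krasovskii's extremal aiming [8]. It agrees with the representation of one-player values by smooth subsolutions [12]. Roos [13] found a convexity criterion for a different question, the agreement of variational and viscosity solutions.

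To our knowledge, earlier results treat particular games or the linear–convex class. The new points here are a criterion that is necessary and sufficient for nonlinear systems, and an obstruction that can be added to a given task at negligible cost to its value.

**Obstructions to Safe Feedback and Its Certification.** Topological conditions for safe continuous feedback and barrier functions appear in [14,15,16]. They concern a given safe set or set of initial states, whereas our obstruction applies from each single initial state. The passage from smooth certificates to continuous feedback goes back to Artstein [17]; see also [18]. Verifying a given neural controller over an unbounded horizon is undecidable [19,20]. Franek and Krčál [21] derived undecidability of robust satisfiability from topological extension problems.

We borrow that last idea and apply it to finite-horizon synthesis, where each individual network can be evaluated to any accuracy.

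## 3 Preliminaries and Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $A^r$ for the closed $r$-neighborhood of a set $A$.

**Zero-Sum Dynamic Games.** The state $x\in\mathbb R^n$ evolves by
$$x_{k+1}=x_k+hF(x_k,u_k,d_k),\qquad F(x,u,d)=a(x)+B(x)u+C(x)d. \tag{1}$$
The control $u$ and disturbance $d$ range over nonempty compact convex sets $\mathcal U$ and $\mathcal D$. The maps $a,B,C$ are bounded and Lipschitz. Fix positive constants such that $|F|\le M$, $\|B\|\le b$, $|u|\le R$, and $F$ is $L$-Lipschitz in $x$. Time may be one of the state coordinates.

The Hamiltonian is
$$H(x,p)=\max_{u\in\mathcal U}\min_{d\in\mathcal D}p\cdot F(x,u,d).$$
The maximum and minimum commute, since the inputs enter additively. The velocities that the robot can realize under every disturbance form the possibly empty set
$$E(x)=\bigcap_{d\in\mathcal D}F(x,\mathcal U,d)=\{v: p\cdot v\le H(x,p)\text{ for all }p\}. \tag{2}$$

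**Reach–Avoid Robot Safety Analysis.** A *task* is a pair of Lipschitz functions $(\ell,g)$, with target $\{\ell\ge0\}$ and failure set $\{g<0\}$. Its $N$-step payoff is
$$J_N=\max_{k\le N}\min\Big\{\ell(x_k),\ \min_{j\le k}g(x_j)\Big\}.$$
The *Isaacs value* is given by $V_0=\min\{g,\ell\}$ and
$$V_{N+1}(x)=\min\Big\{g(x),\max\big\{\ell(x),\max_u\min_dV_N(x+hF(x,u,d))\big\}\Big\}. \tag{3}$$
By dynamic programming, $V_N$ is the largest payoff that can be guaranteed using past states and disturbances, and a time-dependent state feedback attains it. A policy *wins* if every disturbance sequence leads to the target without a visit to the failure set up to and including that step.

**Neural Policies.** A *network* is a continuous feedback $\pi(k,x)\in\mathcal U$ from a class that approximates all continuous feedbacks uniformly on compact sets. ReLU networks followed by projection onto $\mathcal U$ form such a class. The *neural value* is
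$$V_N^{\rm nn}(x_0)=\sup_\pi\ \min_{d_0,\dots,d_{N-1}}J_N .$$
This is the leader's global Stackelberg value at unlimited network size. We prove the negative results for a larger class of policies.

**Definition 1 (Continuous Policy).** A deterministic policy is *continuous* if, for the given initial state, each $u_k$ is a continuous function of $(d_0,\dots,d_k)$.

This covers feedforward, recurrent, and attention architectures with continuous activations, and it even lets the controller see the current disturbance. A continuous policy remains continuous after an initial segment of disturbances is fixed.

## 4 Approach: Tracking Plans and Building Curtains

**Convex Hamiltonians.** Let $\hat u(x,p)$ be the Euclidean projection of $B(x)^\top p/h$ onto $\mathcal U$. It is continuous and maximizes $p\cdot B(x)u-h|u|^2/2$. Hence
$$p\cdot F(x,\hat u(x,p),d)\ge H(x,p)-hR^2/2\qquad\text{for all }d\in\mathcal D. \tag{4}$$

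**Theorem 1 (Tracking Suffices).** *Suppose $H(x,\cdot)$ is convex for every $x$. If $\ell,g$ are $L_J$-Lipschitz and $Nh\le T$, then at every initial state*
$$0\le V_N-V_N^{\rm nn}\le L_Je^{LT}\sqrt{T(R^2+4M^2)h}.$$

*Proof.* The first inequality is immediate. For the second, $H(x,\cdot)$ is convex and positively homogeneous, so it is the support function of $E(x)$. Comparing support functions gives
$$a(x)+B(x)\mathcal U=E(x)+(-C(x)\mathcal D).$$
Thus every $u$ has a reply $d$ with $F(x,u,d)\in E(x)$. Play these replies against an optimal policy. The resulting trajectory $(\xi_k)$ has payoff at least $V_N(x_0)$, and its velocities $v_k=(\xi_{k+1}-\xi_k)/h$ lie in $E(\xi_k)$.

Now use the continuous feedback $\pi(k,x)=\hat u(\xi_k,\xi_k-x)$ against an arbitrary disturbance, and put $z_k=\xi_k-x_k$. By (2) and (4),
$$z_k\cdot\big(v_k-F(x_k,u_k,d_k)\big)\le hR^2/2+L|z_k|^2 .$$
Therefore $|z_{k+1}|^2\le(1+2Lh)|z_k|^2+(R^2+4M^2)h^2$. Since $z_0=0$, we get $|z_k|^2\le Te^{2LT}(R^2+4M^2)h$ for $k\le N$.

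The payoff is $L_J$-Lipschitz in the uniform distance between trajectories, so $\pi$ achieves the stated bound. For fixed $h$ and $N$, networks converging to $\pi$ on $\mathbb B(x_0,MT)$ produce trajectories that converge uniformly over disturbance sequences. ∎

**Nonconvex Hamiltonians.** We place the obstacle just beyond a surface that the robot crosses by its drift.

**Definition 2 (Section).** A nonempty compact set $K$ is a *section* if, after a translation, it lies in a hyperplane $\{e\cdot x=0\}$ with $|e|=1$, and
$$e^\top B(x)=0,\qquad e^\top C(x)=0,\qquad e\cdot a(x)>0\qquad\text{for all }x\in K.$$

For a force-driven mechanical system, $e\cdot x$ can be a position coordinate whose velocity is positive on $K$. For any system, it can be time.

**Assumption 1.** The set $K$ is a section, and at each $x\in K$:

- (a) $H(x,q)+H(x,-q)>0$ for some $q$;
- (b) $H(x,\cdot)$ is not convex.

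Condition (a) says that the interval $q\cdot B(x)\mathcal U$ is longer than the interval $q\cdot C(x)\mathcal D$.

The curtain consists of *combs*, which are periodic families of thin parallel plates. A first comb forces the robot to move with a velocity outside $E$, so the disturbance can spread out its possible positions. Then $n$ short combs follow. A switching policy can select a gap in each of them. A continuous policy has a connected set of possible positions, which must meet a plate.

Fix $\bar x\in K$. Write $\bar F,\bar H,\bar E$ for the data at $\bar x$, and put $\bar\kappa=e\cdot a(\bar x)$.

**Lemma 1 (Comb Directions).** *Under Assumption 1 there are unit vectors $p_0,\dots,p_n$ and numbers $\mu,\beta>0$ such that:*

- *(i) $\bar H(\pm p_i)\ge2\mu$ for all $i$, and $p_1,\dots,p_n$ is a basis;*
- *(ii) no $v$ satisfies both $|p_0\cdot v|\le\beta$ and $\operatorname{dist}(v,\bar F(\mathcal U,d))\le\beta$ for all $d\in\mathcal D$.*

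*Proof.* Put $s=e/\bar\kappa$. Then $s\cdot\bar F\equiv1$, so $\bar H(q-cs)=\bar H(q)-c$ for every real $c$. We first find $p$ with $\bar H(\pm p)>0$ and $p\cdot v\ne0$ for all $v\in\bar E$.

If $\bar E$ is empty, take $q$ from Assumption 1(a), choose $c\in(-\bar H(-q),\bar H(q))$, and set $p=q-cs$.

If $\bar E$ is nonempty, its support function is convex and at most $\bar H$. By Assumption 1(b), there are $q$ and $c$ with $\max_{v\in\bar E}q\cdot v<c<\bar H(q)$. Set $p=q-cs$. Then $\bar H(p)>0$. Every $v\in\bar E$ has $p\cdot v=q\cdot v-c<0$, and so $\bar H(-p)\ge-p\cdot v>0$.

Let $p_0=p/|p|$. The cone $\{q:\bar H(\pm q)>0\}$ is open and nonempty, so it contains a basis. This gives (i). If (ii) failed for every $\beta>0$, a limit of violating vectors would lie in $\bar E$ and be orthogonal to $p_0$, a contradiction. ∎

**The Local Construction.** Choose positive parameters in the order $\gamma,\lambda,\rho,\tau,h$, subject to
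$$\gamma\le\frac1{8n},\qquad \lambda=\frac{\mu\gamma\bar\kappa}{M},\qquad L\rho\le\min\Big\{\frac\mu3,\frac{\gamma\bar\kappa}{64}\Big\},\qquad \tau\le\frac{\rho}{8M},\qquad h<\frac{\lambda\tau}{16M}. \tag{5}$$
Since $\mu,\bar\kappa\le M$, these imply $\lambda\le M\gamma$ and
$$h/\tau\le Mh/(\bar\kappa\tau)<\gamma/16. \tag{6}$$
For an offset $c\in\mathbb R$, define the progress and phase functions
$$\sigma(x)=\frac{e\cdot x-c}{\bar\kappa\tau},\qquad \phi_i(x)=\operatorname{dist}\Big(\frac{p_i\cdot x}{\lambda\tau},\mathbb Z\Big).$$
Set $[\alpha_0,\omega_0]=[2\gamma,1]$, and $[\alpha_i,\omega_i]=[1+(4i-1)\gamma,\,1+4i\gamma]$ for $1\le i\le n$. Let
$$S_i(r,s,t)=\{x\in\mathbb B(\bar x,r\rho):\ \alpha_i-s\gamma\le\sigma(x)\le\omega_i+s\gamma,\ \ \phi_i(x)\le t\}.$$
The *core*, *comb*, *buffer*, and *zone* with index $i$ are, respectively,
$$O_i^-=S_i(\tfrac74,-\tfrac14,\tfrac1{16}),\quad O_i=S_i(2,0,\tfrac18),\quad O_i^+=S_i(\tfrac52,\tfrac12,\tfrac14),\quad Z_i=S_i(3,1,\tfrac12).$$
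These sets are compact, and each lies in the interior of the next. The zones are disjoint and lie in $\{0<\sigma<2\}$.

By Lemma 1(i) and (5), there are controls $u_i^\pm$ with $\pm p_i\cdot F(x,u_i^\pm,d)\ge\mu$ for all $x\in\mathbb B(\bar x,3\rho)$ and all $d$. On $Z_i$, define the switching rule $u^*(x)=u_i^+$ if the fractional part of $p_i\cdot x/(\lambda\tau)$ is less than $1/2$, and $u^*(x)=u_i^-$ otherwise.

**Lemma 2 (Switching Passes).** *A trajectory that starts outside $Z_i$ and uses $u^*$ whenever it is in $Z_i$ never visits $O_i^+$.*

*Proof.* A step from $Z_i$ moves $p_i\cdot x/(\lambda\tau)$ toward the midpoint of its current unit interval, by an amount between $\mu h/(\lambda\tau)$ and $Mh/(\lambda\tau)<1/16$. It may overshoot the midpoint. In either case,
$$\phi_i(x_{k+1})\ge\min\{\phi_i(x_k)+\mu h/(\lambda\tau),\ 7/16\}.$$

The distance from $O_i^+$ to the complement of $Z_i$ is at least $\min\{\rho,\gamma\bar\kappa\tau\}/2=\gamma\bar\kappa\tau/2$. A visit to $O_i^+$ is therefore immediately preceded by at least $\gamma\bar\kappa\tau/(2Mh)-1$ consecutive steps from $Z_i$. By the choice of $\lambda$, the phase at that visit is at least
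$$\min\{1/2-\mu h/(\lambda\tau),\ 7/16\}>1/4.$$
This contradicts the definition of $O_i^+$. ∎

**Lemma 3 (Continuous Policies Collide).** *Let $\gamma$ be sufficiently small, depending only on $n$, $M$, $\beta$, and the basis $p_1,\dots,p_n$. Suppose $|x_0-\bar x|\le3\rho/2$ and $0\le\sigma(x_0)\le\gamma/16$. Then for every continuous policy, some constant disturbance leads to a core within time $2\tau$.*

*Proof.* Let $x_k(d)$ be the trajectory under the constant disturbance $d$. It is continuous in $d$. For $kh\le2\tau$ it stays in $\mathbb B(\bar x,7\rho/4)$, where $|F-\bar F|\le2L\rho\le\gamma\bar\kappa/32$. The set $\bar F(\mathcal U,d)$ is convex, so averaging velocities gives
$$\operatorname{dist}\Big(\frac{x_k(d)-x_0}{kh},\ \bar F(\mathcal U,d)\Big)\le\frac{\gamma\bar\kappa}{32}\qquad(0<kh\le2\tau). \tag{7}$$
Since $e\cdot\bar F\equiv\bar\kappa$, it follows that
$$|\sigma(x_k(d))-kh/\tau|\le\gamma/8. \tag{8}$$

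Using (6), choose integers $k_0,\dots,k_n$ and $k'$ with
$$|k_ih/\tau-(\alpha_i+\gamma/2)|\le\gamma/8,\qquad |k'h/\tau-(1-\gamma/2)|\le\gamma/8.$$
All the corresponding times are at most $2\tau$, and $k'h\ge\tau/2$. Suppose that no trajectory visits a core by time $2\tau$. Below, implicit constants depend only on $n$, $M$, and the basis.

*The short combs force a common endpoint.* Let $i\ge1$. By (8), $x_{k_i}(d)$ meets the progress condition of $O_i^-$, so its phase $\phi_i$ exceeds $1/16$. The continuous function $d\mapsto p_i\cdot x_{k_i}(d)$ thus omits $\lambda\tau\mathbb Z$. Since $\mathcal D$ is connected, this function varies by less than $\lambda\tau$. Also, $|x_{k_i}(d)-x_{k'}(d)|=O(\gamma\tau)$. As $p_1,\dots,p_n$ is a basis,
$$\operatorname{diam}\{x_{k'}(d):d\in\mathcal D\}=O(\gamma\tau). \tag{9}$$

*The long comb fixes the direction of travel.* For $k_0\le k\le k'$, (8) likewise gives $\phi_0(x_k(d))>1/16$. A step changes $p_0\cdot x$ by less than $\lambda\tau/16$, so this coordinate crosses no point of $\lambda\tau\mathbb Z$ between steps $k_0$ and $k'$. Together with $|x_{k_0}(d)-x_0|=O(\gamma\tau)$, this gives
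$$|p_0\cdot(x_{k'}(d)-x_0)|=O(\gamma\tau). \tag{10}$$

Fix any $d'\in\mathcal D$ and put $v=(x_{k'}(d')-x_0)/(k'h)$. By (7) and (9), $\operatorname{dist}(v,\bar F(\mathcal U,d))=O(\gamma)$ for every $d$. By (10), $|p_0\cdot v|=O(\gamma)$. For small $\gamma$ this contradicts Lemma 1(ii). ∎

The main result follows by stacking finitely many of these constructions along the forward coordinate.

**Theorem 2 (Curtain Theorem).** *Let Assumption 1 hold and let $\delta>0$. There are $\eta,h_0>0$, compact sets $\mathcal O$ and $Z$ with*
$$\mathcal O^\eta\subset Z\subset K^\delta\cap\{e\cdot x>\eta\},$$
*and a piecewise constant rule $u^*:Z\to\mathcal U$, such that the following hold for all $h\le h_0$.*

- *(i) A trajectory that starts outside $Z$ and uses $u^*$ whenever it is in $Z$ avoids $\mathcal O^\eta$ forever, for all disturbances and all controls used elsewhere.*
- *(ii) For every $x_0\in K^\eta$ and every continuous policy, there are a disturbance sequence and $k\le1/h$ such that $x_0,\dots,x_k\in K^\delta$ and $\mathbb B(x_k,\eta)\subset\mathcal O$.*

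*Proof.* Shrink $\delta$ so that $e\cdot F\ge\kappa>0$ on $K^\delta$, for all inputs. For each $\bar x\in K$, choose $\gamma$ as in Lemma 3, and then $\lambda$ and $\rho\le\delta/3$ as in (5). By compactness, finitely many of the balls $\mathbb B(\bar x_j,\rho_j)$, $1\le j\le m$, cover $K$.

Use a common small $\tau$, and give construction $j$ the offset $c_j=2jM\tau$. Its zones lie in $\{c_j<e\cdot x<c_j+2M\tau\}$, so all zones are disjoint. Let $\mathcal O$ be the union of all combs and $Z$ the union of all zones. Choose $\eta\le M\tau$ so small that each comb contains the $\eta$-neighborhood of its core, and each buffer contains the $\eta$-neighborhood of its comb. Choose $h_0\le\tau$ satisfying (5) for every $j$. The inclusions hold, and Lemma 2 gives (i).

For (ii), choose $j$ with $|x_0-\bar x_j|\le\rho_j+\eta$. Apply any fixed disturbance until $e\cdot x\ge c_j$ for the first time. While the state remains in $\mathbb B(\bar x_j,3\rho_j)\subset K^\delta$, this takes time at most $(2m+1)M\tau/\kappa+\tau$. The cover was fixed before $\tau$. We can therefore take $\tau$ so small that the state stays in $\mathbb B(\bar x_j,3\rho_j/2)$ throughout, and that this time plus $2\tau$ is at most one.

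On arrival, (6) shows that the progress variable of construction $j$ lies in $[0,\gamma_j/16]$. Lemma 3 then drives the state into a core without leaving $K^\delta$. ∎

*Remark 1.* The coordinate $e\cdot x$ increases strictly during this attack, so the visited states are distinct. A memoryless ReLU disturbance policy can therefore reproduce the attack by interpolation. Restricting the follower to networks does not help the controller.

## 5 Limits of Neural Synthesis of Robot Safety

**Adding a Curtain to a Task.** Primes below refer to the modified task $(\ell,g')$.

**Theorem 3 (Loss of the Reach–Avoid Set).** *Let Assumption 1 hold, let $(\ell,g)$ be a task with $\ell<0$ on $K$, and let $T,\varepsilon>0$. There are $c>0$ and a Lipschitz function $g'\le g$, equal to $g$ outside $K^\varepsilon$, such that the following hold for all sufficiently small $h$.*

- *(a) If $Nh\le T$ and $e\cdot x\le0$, then $V_N'(x)\ge V_N(x)-\varepsilon$.*
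- *(b) From each $x_0\in K$, every continuous policy admits a disturbance sequence with $J_N'\le-c$ for all $N$.*
- *(c) Suppose also that $\{g\ge0\}$ is compact and meets $\{e\cdot x=0\}$ only in $K$, and that $\ell<0$ on $\{e\cdot x\le0\}$. Then no continuous policy wins the modified task from any state with $e\cdot x\le0$, even with unlimited time.*

*Proof.* Choose $r,\kappa>0$ and $c\in(0,1]$ such that $e\cdot F\ge\kappa$ and $\ell\le-c$ on $K^r$. Apply Theorem 2 with a small $\delta\le\min\{r/2,\varepsilon\}$, and set
$$g'(x)=\min\{g(x),\ A\operatorname{dist}(x,\mathcal O)-1\}.$$
Since $g$ is Lipschitz and $\mathcal O$ is compact, $g'=g$ outside $\mathcal O^\eta$ when $A$ is large.

(a) We first bound the time spent in $K^\delta$. After any visit, the state remains in $K^r$ for time $r/(2M)$. During that interval $e\cdot x$ grows at rate at least $\kappa$, so at most $2\delta/(\kappa h)+1$ of its steps lie in $K^\delta$. The total time spent in $K^\delta$ up to $T$ is thus at most
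$$t_*=(2MT/r+1)(2\delta/\kappa+h).$$

Let the controller simulate an optimal trajectory $(\tilde x_k)$ for the original task, driven by the observed disturbances. It applies the simulated control outside $Z$ and $u^*$ inside $Z$. The discrete Grönwall inequality gives $|x_k-\tilde x_k|\le2Me^{LT}t_*$. The initial state is outside $Z$, so $g'=g$ along the real trajectory by Theorem 2(i). Hence
$$V_N'\ge V_N-2L_JMe^{LT}t_*,$$
where $L_J$ is a Lipschitz constant of the original task. The loss is at most $\varepsilon$ for small $\delta$ and $h$.

(b) Along the attack of Theorem 2(ii), $\ell\le-c$ until the state enters $\mathcal O$, where $g'\le-1$.

(c) Suppose a continuous policy wins, and consider any of its trajectories. Let $x_k$ be the state just before $e\cdot x$ first becomes positive. The target has not yet been reached, $g(x_k)\ge0$, and $|e\cdot x_k|\le Mh$. By compactness of $\{g\ge0\}$, all such states lie in $K^\eta$ once $h$ is small. Starting the attack of Theorem 2(ii) at step $k$ causes a failure before the target is reached, a contradiction. ∎

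**Corollary 1 (Dichotomy).** *Suppose time is a state coordinate and Assumption 1(a) holds at every state. Put $h=T/N$. Then $V_N-V_N^{\rm nn}\to0$ as $N\to\infty$, for every task, horizon $T$, and initial state, if and only if $H(x,\cdot)$ is convex for every $x$.*

*Proof.* Theorem 1 gives sufficiency. If $H(\bar x,\cdot)$ is not convex, take $K=\{\bar x\}$ and let $e$ be the time direction. The task $g\equiv1$, $\ell(x)=2e\cdot(x-\bar x)-1$ has $V_N(\bar x)=1$ for $T=1$. Theorem 3 with $\varepsilon=1/2$ gives a task whose Isaacs value at $\bar x$ is at least $1/2$ and whose neural value is at most $-c$, for all large $N$. ∎

**Barrier Functions and Stochastic Actors.** In the next two results, $\mathcal O$, $\eta$, and $h_0$ are those of Theorem 2. Every state in $K^\eta$ can avoid $\mathcal O$ forever, but no smooth barrier function certifies any of them with a positive margin.

**Corollary 2 (Smooth Barriers).** *Let $W\in C^1(\mathbb R^n)$ satisfy $W\le0$ on $\mathcal O$. Suppose that, for some $c\ge0$, $H(x,\nabla W(x))\ge-cW(x)$ wherever $W(x)>0$. Then $W\le0$ on $K^\eta$.*

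*Proof.* Suppose $W(x_0)>0$ with $x_0\in K^\eta$, and use the continuous feedback $\hat u(x,\nabla W(x))$. The gradient is uniformly continuous on $\mathbb B(x_0,M)$. By (4), up to time one and while $W(x_k)>0$,
$$W(x_{k+1})\ge(1-ch)W(x_k)-o(h),$$
uniformly over disturbances. For small $h$, $W$ therefore stays positive up to time one. This contradicts Theorem 2(ii). ∎

**Corollary 3 (Noise and Rounding).** *Let $x_0\in K^\eta$ and $h\le h_0$. Suppose a randomized policy satisfies*
$$\big|\mathbb E[u_k\mid\text{past}]-m_k(x_k)\big|\le\zeta,$$
*where each $m_k:\mathbb R^n\to\mathcal U$ is $\Lambda$-Lipschitz. Put $A=\exp(L+b\Lambda)$. If $Ab\zeta\le\eta/2$, then some fixed disturbance sequence drives the robot into $\mathcal O$ within time one with probability at least $1-16M^2A^2h/\eta^2$.*

*Proof.* Use the attack of Theorem 2(ii) against the deterministic policy $(m_k)$, and let $(\tilde x_k)$ be that policy's trajectory. Along the random trajectory,
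$$S_k=\sum_{j<k}hB(x_j)\big(u_j-\mathbb E[u_j\mid\text{past}]\big)$$
is a martingale with increments of norm at most $2Mh$. Doob's inequality gives
$$\Pr\Big[\max_{k\le1/h}|S_k|>\frac\eta{2A}\Big]\le\frac{16M^2A^2h}{\eta^2}.$$
The map $x\mapsto F(x,m_k(x),d)$ is $(L+b\Lambda)$-Lipschitz. Outside the event above, Grönwall's inequality gives $|x_k-\tilde x_k|\le A\big(b\zeta+\eta/(2A)\big)\le\eta$ for $k\le1/h$. At the last step of the attack, $x_k\in\mathbb B(\tilde x_k,\eta)\subset\mathcal O$. ∎

In particular, a fixed squashed Gaussian actor with Lipschitz mean action can be made to collide with probability tending to one as $h\to0$.

**Undecidability of Global Synthesis.** One might still hope to compute the best network for each given task. We show that this is impossible in general, using two published facts:

- Some finitely presented group has an undecidable word problem (the Novikov–Boone theorem [22]).
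- Every finite two-dimensional polyhedron is homotopy equivalent to a finite polyhedron in $\mathbb R^4$ [23]. Hence every finitely presented group is the fundamental group of such a polyhedron.

**Theorem 4 (Encoding the Word Problem).** *Suppose $\mathcal U$ and $\mathcal D$ have nonempty interiors and, at some state $\bar x$,*
$$\operatorname{rank}[B\ \ C]\ge\max\{\operatorname{rank}B+2,\ \operatorname{rank}C+4\}.$$
*Let $G$ be a finitely presented group. There is $T>0$ such that each word $w$ in its generators has a continuous terminal payoff $\ell_w$ and a positive integer $N_w$ with the following properties. For every positive multiple $N$ of $N_w$, with $h=T/N$ and $x_0=\bar x$:*

- *(a) some time-dependent state feedback guarantees $\ell_w(x_N)\ge1$;*
- *(b) if $w=1$ in $G$, some network guarantees $\ell_w(x_N)\ge1$;*
- *(c) if $w\ne1$ in $G$, every continuous policy has $\ell_w(x_N)<-1$ under some constant disturbance.*

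*Proof.* We use the maximum norm on $\mathbb R^4$. Take a connected finite polyhedron $P\subset\mathbb R^4$ with fundamental group $G$. Perturb its vertices to rational points, and scale it so that its closed $4$-neighborhood retracts onto it. Concatenating fixed edge loops for the generators gives a loop $c_w:S^1\to P$ representing $w$, with some Lipschitz bound $\Lambda_w$.

*Coordinates.* Absorbing constants into $a$, assume that $0$ is interior to both input sets. The rank condition gives linear maps $Y_1:\mathbb R^n\to\mathbb R^2$ and $Y_2:\mathbb R^n\to\mathbb R^4$ such that, at $\bar x$, $Y_1B=0$, $Y_2C=0$, and both $Y_1C$ and $Y_2B$ are onto. Fix a cube $Q$, centered at $0$, that contains the $2$-neighborhood of $P$. Scale the maps so that linear right inverses of $Y_1C$ and $Y_2B$ send the unit disc into $\mathcal D$ and $Q$ into $\mathcal U$.

Let $y_k$ and $z_k$ be the images of $x_k-\bar x-kh\,a(\bar x)$ under $Y_1$ and $Y_2$. If $T$ is small enough, then up to time $T$,
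$$y_{k+1}=y_k+h\big(Y_1C(\bar x)d_k+\epsilon_k\big),\qquad z_{k+1}=z_k+h(v_k+\epsilon_k'),$$
with $|\epsilon_k|,|\epsilon_k'|\le1/8$. Here $v_k=Y_2B(\bar x)u_k$ can be chosen freely in $Q$. Let $M_y>0$ bound the speed of $y$, and choose $N_w\ge16M_y(1+\Lambda_w)$.

*The task.* Put $\hat y=y_N/T$ and $\hat z=N_wz_N/T$. Let $\chi$ be $0$ on $[0,1/2]$, $1$ on $[3/4,\infty)$, and affine in between. Define
$$\ell_w=3-\max\Big\{\operatorname{dist}(\hat z,P),\ \ \chi(|\hat y|)\,\big|\hat z-c_w(\hat y/|\hat y|)\big|\Big\},$$
where the second term is zero at $\hat y=0$.

*Parts (a) and (b).* Choose $\Gamma:\mathbb R^2\to P$ with $\Gamma(y)=c_w(y/|y|)$ for $|y|\ge1/4$. If $w=1$, the loop is contractible, and we choose $\Gamma$ continuous. Let $r:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $r=i$ on $[i-1/8,i+1/8]$ for each integer $i$. We apply $r$ coordinatewise. With $k_0=N-N/N_w$, use the feedback
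$$v_k=\begin{cases}-z_k/h,&k<k_0,\\ \Gamma(y_k/T)-z_k/h,&k=k_0,\\ r\big(z_k/((k-k_0)h)\big),&k>k_0,\end{cases}$$
clipped to $Q$. The estimates below show that clipping is never active.

For $k\le k_0$ we have $|z_k|\le h/8$. Put $q=\Gamma(y_{k_0}/T)$ and $q_j=z_{k_0+j}/(jh)$. Then $|q_1-q|\le1/8$ and
$$q_{j+1}=\frac{jq_j+r(q_j)+\epsilon'_{k_0+j}}{j+1}.$$
If a coordinate of $q$ lies in $[i,i+1]$ with $i$ an integer, induction keeps that coordinate of $q_j$ in $[i-1/8,i+9/8]$. Since $\hat z=q_{N-k_0}$, we obtain $|\hat z-q|\le9/8$.

Moreover, $|\hat y-y_{k_0}/T|\le M_y/N_w\le1/16$. If $|\hat y|\ge1/2$, it follows that
$$|q-c_w(\hat y/|\hat y|)|\le4\Lambda_wM_y/N_w\le1/4.$$
Hence $\ell_w\ge3/2$, which proves (a). When $w=1$ the feedback is continuous, and approximating it by a network proves (b).

*Part (c).* For $\xi$ in the unit disc, use the constant disturbance given by the right inverse, so that $Y_1C(\bar x)d=\xi$. Under a continuous policy, $\hat y$ and $\hat z$ are continuous in $\xi$, and $|\hat y(\xi)-\xi|\le1/8$.

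Suppose $\ell_w\ge-1$ for all these disturbances. Then $\hat z$ maps the disc into the $4$-neighborhood of $P$. On the boundary circle, $|\hat y|\ge7/8$, the map $\hat y/|\hat y|$ has degree one, and $|\hat z-c_w(\hat y/|\hat y|)|\le4$. A straight-line homotopy shows that $c_w$ is contractible in that neighborhood. Retracting onto $P$ gives $w=1$. ∎

**Corollary 4 (No Global Synthesis Algorithm).** *Consider system (1) for the robot $\dot y=d\in[-1,1]^2$, $\dot z=u\in[-1,1]^4$, with finite horizons and computable terminal payoffs. No algorithm always returns a rational ReLU network whose guaranteed payoff is within $1$ of the neural value. Among tasks where some such network guarantees a nonnegative payoff, the shortest description of one has no computable bound.*

*Proof.* Take $G$ with undecidable word problem and $N=N_w$. The construction above is computable from $w$. The guaranteed payoff of a given rational network can be computed to any accuracy by gridding the compact set of disturbance sequences. The output of the proposed algorithm would guarantee at least $0$ if $w=1$, and less than $-1$ otherwise. Evaluating it would decide the word problem. A computable bound on description length would do the same by exhaustive search. ∎

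## 6 Examples

We check the hypotheses on four models. Where necessary, coefficients are cut off outside a compact region.

**A Drone in Weak Wind.** Let $\dot x_1=1$ and $(\dot x_2,\dot x_3)=u+d$, with $|d|\le r$ and $0<r<1$. If $\mathcal U$ is the unit disc, $H$ is convex and Theorem 1 applies. If $\mathcal U=[-1,1]^2$, then
$$H(p)=p_1+|p_2|+|p_3|-r\sqrt{p_2^2+p_3^2}.$$
This function satisfies Assumption 1(a) and is strictly concave on the segment from $(0,1,0)$ to $(0,0,1)$. So however weak the wind is, there is a static obstacle in physical three-space that the drone can pass safely by switching and cannot pass safely with a continuous policy.

**The Pendulum.** In this benchmark from [1], both players apply a torque to the same joint. With symmetric bounds $\bar u\ge\bar d$, we have $H(x,p)=p\cdot a(x)+(\bar u-\bar d)|B^\top p|$, which is convex. The finite-horizon gap then vanishes as $h\to0$.

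**Two Dubins Vehicles.** Each player controls its own heading. The ego heading is a direction satisfying Assumption 1(a). Along the other heading, $H(x,p)+H(x,-p)<0$, which rules out convexity.

**Twelve Motors Against a Tugging Force.** The quadruped of [1] has twelve actuated joints and is trained against a force of bounded magnitude. Consider any model of the form (1) with a box $\mathcal U\subset\mathbb R^{12}$ and a ball $\mathcal D\subset\mathbb R^3$, where $B$ and $C$ have full column rank. Some $q$ annihilates the range of $C$ but not that of $B$, which gives Assumption 1(a). The control term of $H$ is linear on an open cone of costates, where the disturbance term is concave and not affine. This gives Assumption 1(b). Every section of such a model admits a curtain.

## 7 Limitations and Future Work

Curtains are finely structured subsets of state space. They may depend on velocities, and their clearance $\eta$ may be small. We do not estimate the gap on existing benchmarks, and our results do not contradict the local convergence theorem of [1].

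Theorem 2 concerns deterministic policies in exact arithmetic. Corollary 3 covers noise and rounding only when they are small relative to the inverse exponential of the gain. It does not cover arbitrarily large gains at a fixed time step. Policies that maximize a critic over actions can be discontinuous and are not excluded by Theorem 2.

Theorem 1 treats one initial state and a finite horizon, and its network receives time as an input. Contact dynamics, and the classification without Assumption 1(a), remain open.

## 8 Conclusions

For control-affine robots whose control has a wider range than the disturbance in some direction, convexity of the Hamiltonian decides whether deterministic neural actors can recover the Isaacs value of every finite-horizon task as the time step shrinks. In the convex case, tracking a plan suffices. Otherwise an obstacle of negligible cost to the optimal controller can stop every continuous policy. A synthesis method with a worst-case guarantee for all tasks on these robots must therefore allow discontinuous decisions.
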